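\documentclass[sigconf,nonacm]{acmart}

\newcommand{\row}{\operatorname{row}}
\newcommand{\res}[1]{#1 \backslash L}

\begin{document}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof that PL* Asks Fewer Queries than L*}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parser that rejects a string can often also report whether some
continuation of that string would be accepted. Fernando, Rubin and Gopinath
model this feedback as a \emph{prefix query}, and use it in PL*, a variant of
Angluin's L* algorithm. Their main theorem states that, on any non-dense
regular language over an alphabet $A$, PL* saves at least $|E|(1+|A|)-1$
queries over L*, where $E$ is the final set of suffixes. Their proof rests on
a case-by-case comparison of the two kinds of observation table, together
with two inductions.

We give a shorter, self-contained proof of the same bound. Because all dead
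prefixes have the same residual language, one substitution replaces the case
analysis, and counting residual languages locates the rows in which queries
are saved. The argument also gives a sharper bound. Finally, we show that the
theorem depends on L* being charged for every cell of its table. If L* caches
its answers, the bound can fail, but PL* still saves at least $|E|(|A|-1)+1$
queries.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An active learner builds a model of an unknown language by asking questions
about it. When the language is the set of inputs accepted by a parser, each
question about a string costs one run of the parser, and so the number of
questions is a natural measure of efficiency.

For example, consider a parser for arithmetic expressions. It rejects both
\texttt{1+} and \texttt{1+)}, but for different reasons: the first string is
unfinished, whilst the second cannot be completed at all. A learner that is
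told this difference has no need to try any string beginning with
\texttt{1+)}. The PL* algorithm of Fernando, Rubin and Gopinath~\cite{FRG}
builds this observation into Angluin's L*~\cite{Angluin}. The main theorem
of~\cite[Section~5.4]{FRG} is a lower bound on the number of queries saved.

\noindent\textbf{Contributions.}
We reprove this theorem, for the same algorithm and with the same hypotheses
and bound, in three steps.
\begin{enumerate}
  \item Every row that PL* omits has a stored representative with the same
  residual language, so PL* makes the same moves as L*.
  \item The final table accounts for every residual language, and in
  particular for the empty one.
  \item A string with empty residual and its $|A|$ one-symbol extensions
  cost L* a full row each, but cost PL* at most one query altogether.
\end{enumerate}
The third step counts the same cells as~\cite{FRG}. The simplification lies
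in the first two, which replace all of the supporting lemmas of that paper.
We then draw two further bounds from the same argument.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:problem}
says what is to be proved. Section~\ref{sec:related} reviews earlier work,
including the original proof. Section~\ref{sec:method} specifies both
learners and contains all the proofs. A reader who knows PL* will find the
whole proof of the main theorem in Sections~\ref{sec:termination}
and~\ref{sec:comparison}. Section~\ref{sec:discussion} compares the two
proofs.

\section{Background}\label{sec:background}

\subsection{Alphabets and Languages}

Throughout, $A$ is a non-empty finite alphabet, $\varepsilon$ is the empty
string, and $L \subseteq A^*$ is the regular language to be learned. Every
string counts as a prefix and a suffix of itself.

\begin{definition}[Residual Language]
The \emph{residual} of a string $x$ is
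$\res{x} = \{y \in A^* \mid xy \in L\}$.
\end{definition}

\begin{definition}[Dead Prefix, Non-Dense Language]
A string $x$ is a \emph{dead prefix}, or simply \emph{dead}, if
$\res{x} = \varnothing$. The language $L$ is \emph{non-dense} if some string
is dead.
\end{definition}

Note that every extension of a dead string is dead.

\subsection{Finite Automata}\label{sec:automata}

All deterministic finite automata (DFAs) have total transition functions. If
a DFA recognises $L$, then $\res{x}$ is the language accepted from the state
reached on $x$. Hence the number $n$ of distinct residuals is finite, and
every DFA recognising $L$ has at least $n$ states. This is the easy direction
of the Myhill--Nerode theorem~\cite{Nerode}.

\subsection{The Prefix Query}

A \emph{membership query} asks whether a string is in $L$. An
\emph{equivalence query} submits a DFA, called the \emph{hypothesis}. The
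teacher either confirms that it recognises $L$, or returns a
\emph{counterexample}, a string that it misclassifies.

\begin{definition}[Prefix Query~\cite{FRG}]
A \emph{prefix query} on $x$ reports which of three cases holds: $x$ is in
$L$, $x$ is dead, or neither.
\end{definition}

\section{Problem Statement}\label{sec:problem}

Let $q$ be the number of membership queries asked by L*, and $q'$ the number
of prefix queries asked by PL*, when both learn a non-dense language. Our aim
is to derive the bound of~\cite{FRG} on $q-q'$ directly from the definitions
of the two learners.

We keep the conventions of the original proof. PL* means the version called
\emph{standard} PL* in~\cite{FRG}. The learners make the same choices and
receive the same counterexamples. Lastly, L* asks one query for each cell of
its table, even when two cells concern the same string.
Section~\ref{sec:cache} shows that the theorem needs this last convention,
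and proves a bound that holds without it.

\section{Related Work}\label{sec:related}

\subsection{Learning from Membership Queries}

Angluin~\cite{Angluin} introduced L*, and proved that it terminates by
bounding the number of distinct rows in its table. Reading a row as a finite
part of a residual is also well established; it underlies, for instance, the
NL* algorithm of Bollig et al.~\cite{NL}. We use both ideas. In particular,
Lemmas~\ref{lem:termination} and~\ref{lem:residuals} are standard facts about
L*, which we prove so that nothing has to be taken on trust. Mascherbauer and
Aichernig~\cite{Lean} have recently verified the termination and correctness
of an implementation of L* that caches its queries.

\subsection{Learning with Knowledge of Dead Prefixes}

The idea of skipping the extensions of a dead string predates PL*. Hungar,
Niese and Steffen~\cite{HNS} and Berg et al.~\cite{Berg} apply it to
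prefix-closed languages. Their approach needs no new type of query, but it
relies on every rejected string being dead. Kruger, Junges and Rot~\cite{KJR}
exploit the analogous property of Mealy machines whose errors persist.

The correction queries of Becerra-Bonache, Dediu and
T\^{\i}rn\u{a}uc\u{a}~\cite{BDT} reveal dead strings for any regular target,
and Mitrana and T\^{\i}rn\u{a}uc\u{a}~\cite{MT} bound the number of queries
their algorithm asks. These queries demand more of the teacher, who must
supply a completion of any string that has one.

The closest work is~\cite{FRG}, which contains the only earlier proof of the
main theorem known to us. That proof shows separately that closedness,
consistency and the construction of hypotheses agree for the two kinds of
table. Consistency takes eight cases, and well-definedness of the hypothesis
takes three more. An induction on rounds then matches the two executions. A
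second induction, on string length, and an argument by contradiction produce
a dead row in the final table, after which the saved queries are counted.

\section{Method}\label{sec:method}

We first describe L* (Section~\ref{sec:lstar}) and PL*
(Section~\ref{sec:plstar}). We then show that they make the same moves
(Section~\ref{sec:termination}), prove the main theorem
(Section~\ref{sec:comparison}), and consider caching
(Section~\ref{sec:cache}).

\subsection{Overview of Angluin's L*}\label{sec:lstar}

L* maintains a finite prefix-closed set $S$ and a finite suffix-closed set
$E$, both initially $\{\varepsilon\}$. (These are $S_{\text{pre}}$ and
$S_{\text{suff}}$ in~\cite{FRG}.) We call the strings in $U = S \cup SA$
\emph{labels}. The \emph{observation table} has a cell $(u,e)$ for each
$u \in U$ and $e \in E$, recording whether $ue \in L$. We identify the row of
$u$ with the set
\[
  \row(u) = (\res{u}) \cap E,
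\]
and write $\row(X) = \{\row(u) \mid u \in X\}$ for $X \subseteq U$.

\begin{definition}[Defects]
A \emph{closedness defect} is a label $u$ with $\row(u) \notin \row(S)$. It
is repaired by adding $u$ to $S$.

A \emph{consistency defect} is a tuple
$(s,t,a,e) \in S \times S \times A \times E$ such that $\row(s) = \row(t)$
and $e$ lies in exactly one of $\row(sa)$ and $\row(ta)$. It is repaired by
adding $ae$ to $E$.
\end{definition}

L* repairs defects until none remain. It then submits the hypothesis whose
state set is $\row(S)$, whose initial state is $\row(\varepsilon)$, whose
final states are those containing $\varepsilon$, and whose transitions are
\[
  \delta(\row(s),a) = \row(sa) \qquad (s \in S,\ a \in A).
\]
The absence of defects says exactly that $\delta$ is well-defined. If the
hypothesis is correct, L* stops. Otherwise, it adds all prefixes of the
counterexample to $S$ and resumes repairing.

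\subsection{The PL* Algorithm}\label{sec:plstar}

PL* runs the same loop, but stores rows only for a set $R \subseteq U$, and
keeps a set $D$ of known dead strings. (These are $S_{\text{stored}}$ and
$S_{\text{DEAD-PREF}}$ in~\cite{FRG}.) Both start empty. The following four
rules restate its definition~\cite[Section~5.2]{FRG}.

\begin{description}
  \item[Look-ups.] To \emph{look up} a string $x$, PL* first checks whether
  $x$ has a prefix in $D$, in which case $x$ is dead. Failing that, if
  $x = ue$ for a filled cell $(u,e)$, it reads membership from the cell and
  takes $x$ not to be dead. Failing that too, it asks a prefix query, and
  adds $x$ to $D$ if $x$ is dead. (Pruning $D$ to its prefix-minimal elements
  has no effect on look-ups.)

  \item[Updates.] When $s$ enters $S$, including $s=\varepsilon$ at the
  start, PL* \emph{visits} $s$ and then each $sa$ with $a \in A$. Prefixes of
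  a counterexample are handled shortest first. A visit to $u$ looks up $u$
  and then applies the storage rule. If $u$ is newly stored, the result goes
  into cell $(u,\varepsilon)$, and each other cell $(u,e)$ is filled by
  looking up $ue$. When $E$ grows, the new cells of the stored rows are
  filled in the same way.

  \item[Storage.] A visited label $u$ is stored if it is not dead, or if no
  dead label is stored yet. If $u$ is dead and a dead label $z$ is already
  stored, then $u$ replaces $z$ when $u \in S$ and $z \notin S$; otherwise
  nothing changes.

  \item[Tests.] When searching for defects and building its hypothesis, PL*
  uses $S \cap R$ in place of $S$, and considers only stored labels as
  closedness defects. Whenever it needs the row of an unstored label, it
  reads the row of the stored dead label.
\end{description}

A dead string has a prefix in $D$ from its first look-up onwards. In
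particular, a string read from a cell is indeed not dead, so all look-ups are
correct.

\subsection{Correctness and Termination of PL*}\label{sec:termination}

Intuitively, one dead label can stand in for all the others, because the loop
sees a label only through its residual.

\begin{theorem}[Simulation~\cite{FRG}]\label{thm:simulation}
For every execution of PL*, there is an execution of L* with the same
repairs, hypotheses and counterexamples, and so with the same sets $S$ and
$E$ throughout.
\end{theorem}

\begin{proof}
Consider PL* after any completed update. Every label has been visited, and
every string of $S$ has been visited since entering $S$. By the storage rule,
therefore, all labels that are not dead are stored. If there are dead labels,
then exactly one of them, $z$, is stored, and $z \in S$ if $S$ contains a
dead string. Put $\bar u = z$ if the label $u$ is dead, and $\bar u = u$
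otherwise. Then
\begin{equation}\label{eq:representative}
  \bar u \in R, \qquad \res{\bar u} = \res{u}, \qquad
  u \in S \Rightarrow \bar u \in S.
\end{equation}
Thus PL* reads the correct row for every label, and
$\row(S \cap R) = \row(S)$. The defects it can find are consequently just
those defects $u$ and $(s,t,a,e)$ of L* in which $u$, respectively $s$ and
$t$, are stored.

The residual of $s$ determines both $\row(s)$ and $\row(sa)$. So,
by~\eqref{eq:representative}, any defect $u$ or $(s,t,a,e)$ of L* yields a
defect $\bar u$ or $(\bar s,\bar t,a,e)$ that PL* can find. Hence PL* finds a
defect of a given kind exactly when L* does, and L* may choose the same one.
When there are no defects, both build a hypothesis on the state set $\row(S)$
by the same rules, so the hypotheses coincide. Both then add the same strings
to $S$ in response to a counterexample.
\end{proof}

It remains to know that L* stops. The argument is Angluin's.

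\begin{lemma}[Termination~\cite{Angluin}]\label{lem:termination}
Every execution of L*, and hence of PL*, stops with a hypothesis
recognising $L$.
\end{lemma}

\begin{proof}
Since a residual determines its row,
\begin{equation}\label{eq:chain}
  |\row(S)| \;\le\; |\{\res{s} \mid s \in S\}| \;\le\; n.
\end{equation}
The left-hand side never decreases, and each repair increases it. Suppose
that adding a counterexample $w$ neither increased it nor created a defect.
Then the next hypothesis would equal the previous one. But the next
hypothesis reads $w$ along the rows of its prefixes, which are now all in
$S$, and so classifies $w$ correctly. This is impossible. There are therefore
finitely many repairs and counterexamples, and the learner stops, which it
does only on a correct hypothesis.
\end{proof}

\subsection{Comparing PL* with L*}\label{sec:comparison}

In~\cite[Section~5.3]{FRG}, the teacher is deterministic and the learners
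resolve their choices alike. We need only the following consequence, which
Theorem~\ref{thm:simulation} shows can be met for every execution of PL*.

\begin{assumption}\label{ass:matched}
The executions of L* and PL* being compared choose the same repairs and
receive the same counterexamples.
\end{assumption}

From now on, $S$, $E$ and $U$ denote the final sets, which are common to both
learners.

\begin{theorem}[Main Theorem~\cite{FRG}]\label{thm:main}
If $L \subseteq A^*$ is a non-dense regular language, then
\[
  q - q' \;\ge\; |E|\,(1+|A|) - 1.
\]
\end{theorem}

We need one lemma.

\begin{lemma}\label{lem:residuals}
Every residual of $L$ equals $\res{s}$ for some $s \in S$.
\end{lemma}

\begin{proof}
The final hypothesis recognises $L$, so $|\row(S)| \ge n$ by
Section~\ref{sec:automata}. Both inequalities in~\eqref{eq:chain} are
therefore equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
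Charge to the label $u$ every query asked to look up $u$ during a visit to
it, or to fill a cell in its row. L* pays exactly $|E|$ for each label. For
PL* we have the following.
\begin{enumerate}
  \item[(a)] A label that is not dead costs at most $|E|$. Its row is stored
  permanently at its first visit, so no cell is queried twice.
  \item[(b)] A dead label costs at most $1$. After the look-up that opens its
  first visit, it and all its extensions have a prefix in $D$.
  \item[(c)] A label $sa$, where $s \in S$ is dead and $a \in A$, costs $0$.
  It is first visited after $s$, by which time $s$ has a prefix in $D$.
\end{enumerate}
So no label costs PL* more than it costs L*. As $L$ is non-dense,
$\varnothing$ is a residual, and Lemma~\ref{lem:residuals} gives a dead
$s \in S$. PL* saves at least $|E|-1$ queries on $s$, and $|E|$ queries on
each of the $|A|$ labels $sa$.
\end{proof}

\begin{example}\label{ex:empty}
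For $L = \varnothing$ we have $S = E = \{\varepsilon\}$, $q = 1+|A|$ and
$q' = 1$. The bound is thus attained over every alphabet.
\end{example}

The proof used only one dead string of $S$. Using all the dead labels gives a
sharper bound.

\begin{corollary}\label{cor:sharper}
Let $k$ be the number of dead strings in $S$, and $m$ the number of dead
labels that have no dead proper prefix. Then
\[
  q - q' \;\ge\; k\,|A|\,|E| + m\,(|E|-1),
\]
and $k,m \ge 1$ if $L$ is non-dense.
\end{corollary}

\begin{proof}
Apply (c) to the $k|A|$ one-symbol extensions of the $k$ strings, and (b) to
the $m$ labels; the two groups are disjoint. If $L$ is non-dense, $S$
contains a dead string, and its shortest dead prefix is counted by $m$.
\end{proof}

\subsection{Comparing PL* with a Caching L*}\label{sec:cache}

Distinct cells, such as $(s,ae)$ and $(sa,e)$, may concern the same string.
If L* caches its answers, it asks only $q_c = |UE|$ queries, where
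$UE = \{ue \mid u \in U,\ e \in E\}$. The proof in~\cite{FRG} counts such
cells separately, as we have done. Theorem~\ref{thm:main} would be false with
$q_c$ in place of $q$.

\begin{example}\label{ex:cache}
Let $A = \{a\}$ and $L = \{\varepsilon,a\}$. The first hypothesis accepts
every string; let the counterexample be $aa$. Then
$S = \{\varepsilon,a,aa\}$, and repairing the consistency defect
$(\varepsilon,a,a,\varepsilon)$ gives $E = \{\varepsilon,a\}$ and a correct
hypothesis. The eight cells concern the five strings
$\varepsilon,a,\dots,a^4$, and PL* queries $\varepsilon$, $a$ and $aa$. So
$q - q' = 5$ and $q_c - q' = 2$, whilst $|E|(1+|A|)-1 = 3$.
\end{example}

Nevertheless, PL* remains strictly cheaper.

\begin{theorem}\label{thm:cache}
If $L \subseteq A^*$ is a non-dense regular language, then
\[
  q_c - q' \;\ge\; |E|\,(|A|-1) + 1.
\]
\end{theorem}

\begin{proof}
PL* queries only strings in $UE$, and none of them twice: once queried, a
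dead string has a prefix in $D$, and any other string lies in a permanently
stored row. It therefore suffices to find enough strings in $UE$ that PL*
never queries.

Take a dead $s \in S$ and any $f \in AE$ with $f \notin E$, so that
$sf \in UE$. Suppose that $sf = ue$ with $u \in U$ and $e \in E$. If $u$ were
a prefix of $s$, then $f$ would be a suffix of $e$, and hence in $E$. So $u$
properly extends $s$, and $u = ta$ for some dead $t \in S$ and $a \in A$.
By~(c), no query is charged to $u$. Thus $sf$ is never queried.

Since $E$ is suffix-closed, $AE \cap E$ consists of the $|E|-1$ non-empty
strings of $E$. This leaves $|A|\,|E| - (|E|-1)$ choices for $f$.
\end{proof}

Example~\ref{ex:empty} attains this bound as well.

\section{Discussion}\label{sec:discussion}

\subsection{The Two Proofs}

The cases in the original proof record which of the labels $s$, $t$, $sa$ and
$ta$ are stored. Property~\eqref{eq:representative} makes this distinction
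unnecessary, and handles closedness, consistency and the hypothesis together.
The original proof also finds its dead row by following runs of the PL*
hypothesis, which requires an induction and a further examination of the
storage rule. Here that row comes from equality in~\eqref{eq:chain}, an
inequality already present in Angluin's termination argument. The bound
itself thus rests on~\eqref{eq:representative}, \eqref{eq:chain} and the
costs (a)--(c). Lemma~\ref{lem:termination} serves only to ensure that a
final table exists; for this purpose~\cite{FRG} cites Angluin.

\subsection{Future Work}

Our bounds, like the original one, concern standard PL*. The optimised
variant in~\cite{FRG} moves a dead label into $S$ early, so
Theorem~\ref{thm:simulation} does not cover it, and comparing it with L*
would need a different argument. We have also not determined the least
possible saving over a caching L* for each value of $|E| > 1$.

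\section{Conclusion}

We have derived the query bound of Fernando, Rubin and Gopinath from two
facts about residuals: dead labels are interchangeable, and a correct
hypothesis must account for the empty residual. The same reasoning sharpens
the bound, and shows that PL* asks strictly fewer queries on every non-dense
regular language even when L* never repeats a query.

\end{document}
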